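\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{A Short Convergence Proof of the Greedy Kaczmarz Method\\
for Consistent Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By viewing a Kaczmarz step as the deletion of one coordinate of the error, we
give a short, self-contained proof of the convergence theorem of Li and Zhang
for their greedy Kaczmarz method [H.~Li and Y.~Zhang, A novel greedy Kaczmarz
method for solving consistent linear systems, arXiv:2004.02062]. The setting is
theirs: a consistent complex system whose matrix is nonzero and has $m\ge2$
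rows, and an initial guess in the row space. All three of their estimates
follow from one chain of two inequalities. The inequalities are classical, and
the simplification lies in removing the calculations around them. Examples show
that the constants cannot be improved uniformly for any $m\ge3$.
\end{abstract}

\section{Introduction}
Let $A\in\mathbb C^{m\times n}$ and $b\in\mathbb C^m$ be such that the system
\begin{equation}\label{sys}
Ax=b
\end{equation}
is consistent. The Kaczmarz method \cite{Kaczmarz} solves \eqref{sys} by
projecting the iterate orthogonally onto one equation at a time. In 1954, Agmon
\cite{Agmon} and Motzkin and Schoenberg \cite{Motzkin} studied the choice of the
most violated constraint. In 2009, Strohmer and Vershynin \cite{SV} obtained a
linear rate in expectation for a random choice, and Bai and Wu \cite{BW} later
combined greed with randomization. Refined rates for the maximum residual rule
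were given by Nutini et al.\ \cite{Nutini}, Haddock and Needell \cite{HN}, and
Haddock and Ma \cite{HM}.

In 2020, Li and Zhang \cite{LZ} introduced the greedy Kaczmarz (GK) method,
which selects a row of maximum residual and breaks ties by maximum distance.
Their main theorem bounds the error in terms of the sets of tied rows, with a
better factor after the first step. Related methods were subsequently analyzed
in \cite{ZL,Su}. The shortest route to the theorem that we can assemble from
the literature combines the argument of \cite{HM} with a calculation from
\cite{BW}. It rests on three separate verifications: the value of the decrease
in the error, the invariance of the row space, and the vanishing of one
residual entry.

Here we prove the full theorem by reading all three facts off one observation:
in a suitable orthonormal basis of the row space, a step deletes the first
coordinate of the error. One chain of inequalities then bounds the deleted
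coordinate from below. This removes most of the proof in \cite{LZ}. The saving
over the route through \cite{HM,BW} is smaller, since the two inequalities in
the chain are the same as there. We do not claim a new convergence rate.

Section~\ref{sec2} fixes the notation and reviews the earlier arguments.
Section~\ref{sec3} contains the theorem and its proof, and Section~\ref{sec4}
gives examples on the sharpness of the constants.

\section{Notation and preliminaries}\label{sec2}
We write $z^{(i)}$ for the $i$th entry of a vector $z$, $A^{(i)}$ for the $i$th
row of $A$, and $(\cdot)^*$ for the conjugate transpose. Throughout, $A\ne0$ and
$m\ge2$; otherwise the estimates of \cite{LZ} are not all defined. Let $\lambda$
be the smallest positive eigenvalue of $A^*A$, and let $\mathcal H$ be the row
space, that is, the column space of $A^*$. It contains the least-Euclidean-norm
solution $x_\star=A^\dagger b$. Since $\mathcal H=(\ker A^*A)^\perp$ has an
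orthonormal basis of eigenvectors of $A^*A$ with positive eigenvalues,
\begin{equation}\label{ray}
\lambda\|z\|_2^2\le z^*A^*Az=\|Az\|_2^2\qquad\text{for all }z\in\mathcal H.
\end{equation}

Algorithm~\ref{alg} is the method of \cite{LZ}, with $r_k=b-Ax_k$.

\begin{algorithm}[ht]
\caption{The GK method of Li and Zhang}\label{alg}
\begin{algorithmic}
\STATE Input: $A$, $b$, and an initial guess $x_0$.
\FOR{$k=0,1,2,\ldots$}
\STATE Let $\mathcal R_k$ be the set of indices $i$ that maximize $|r_k^{(i)}|$.
\STATE Choose $i_k\in\mathcal R_k$ that maximizes
$|r_k^{(i)}|^2/\|A^{(i)}\|_2^2$ over $\mathcal R_k$.
\STATE Put $\displaystyle
x_{k+1}=x_k+\frac{r_k^{(i_k)}}{\|A^{(i_k)}\|_2^2}\,(A^{(i_k)})^*$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Zero rows, if any, are skipped in the choice of $i_k$. By consistency their
residual entries vanish, so this convention matters only when $r_k=0$. In that
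case $\mathcal R_k=\{1,\ldots,m\}$ and $x_{k+1}=x_k$.

We recall the earlier arguments for comparison only. The proof in \cite{LZ}
first verifies an orthogonality relation. It then bounds the squared step length
by a weighted mean over $\mathcal R_k$, passes to the unweighted mean, and
replaces a sum of reciprocals by the reciprocal of a sum. (This last step is
printed as an equality; it is an inequality in the required direction.) The
cases $k=0$ and $k\ge1$ are derived separately, and the second needs a further
calculation to show that $r_k^{(i_{k-1})}=0$.

The closest earlier result is \cite[Theorem~1]{HM}, stated for real systems with
$m>n$ and $x_0\in\mathcal H$. When all rows are sampled and $r_k\ne0$, it gives
\begin{equation}\label{hm}
\|x_{k+1}-x_\star\|_2^2\le
\Bigl(1-\frac{\lambda}{\gamma_k\|A^{(i_k)}\|_2^2}\Bigr)\|x_k-x_\star\|_2^2,
\qquad \gamma_k=\frac{\|r_k\|_2^2}{\|r_k\|_\infty^2};
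\end{equation}
see also \cite[Section~4.2]{Nutini}. Its proof expands the squared norm of the
updated error and uses, as a separate fact, that the iterates stay in
$\mathcal H$. To reach the theorem of \cite{LZ}, one adds the calculation
$r_k^{(i_{k-1})}=0$, whose use to improve rates we take from \cite{Nutini,BW}.
The same three verifications appear one after another, for a different
selection rule, in \cite[Theorem~2.2 and Corollary~2.3]{Su}.

\section{A short convergence proof}\label{sec3}
The following is the convergence theorem of \cite[Section~3]{LZ}, with the
abbreviation
\[
w_k=\sum_{i\in\mathcal R_k}\|A^{(i)}\|_2^2 .
\]

\begin{theorem}[Li and Zhang]\label{thm}
Let \eqref{sys} be consistent, with $A\ne0$ and $m\ge2$, and let
$x_0\in\mathcal H$. Then the iterates of Algorithm~\ref{alg} converge linearly
to $x_\star$, with
\begin{equation}\label{first}
\|x_1-x_\star\|_2^2\le
\Bigl(1-\frac{\lambda}{|\mathcal R_0|\,w_0\,m}\Bigr)\|x_0-x_\star\|_2^2
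\end{equation}
and
\begin{equation}\label{later}
\|x_{k+1}-x_\star\|_2^2\le
\Bigl(1-\frac{\lambda}{|\mathcal R_k|\,w_k\,(m-1)}\Bigr)\|x_k-x_\star\|_2^2,
\qquad k\ge1.
\end{equation}
If $\alpha=\max_{k\ge0}|\mathcal R_k|$ and $\beta=\max_{k\ge0}w_k$, then also
\begin{equation}\label{global}
\|x_k-x_\star\|_2^2\le
\Bigl(1-\frac{\lambda}{\alpha\beta(m-1)}\Bigr)^{k-1}
\Bigl(1-\frac{\lambda}{|\mathcal R_0|\,w_0\,m}\Bigr)\|x_0-x_\star\|_2^2,
\qquad k\ge1.
\end{equation}
\end{theorem}

\begin{proof}
Put $e_k=x_\star-x_k$, so that $r_k=Ae_k$ and $e_0\in\mathcal H$. Given
$e_k\in\mathcal H$, let $c_1,\ldots,c_p$ be its coordinates in an orthonormal
basis of $\mathcal H$ that begins with $(A^{(i_k)})^*/\|A^{(i_k)}\|_2$. Then
$r_k^{(i_k)}=\|A^{(i_k)}\|_2\,c_1$, and in this basis the update is
\begin{equation}\label{delete}
e_k=(c_1,c_2,\ldots,c_p)\ \longmapsto\ e_{k+1}=(0,c_2,\ldots,c_p).
\end{equation}
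So the errors stay in $\mathcal H$, and each step leaves a zero in the residual.
Thus $r_k$ has at most $m_k$ nonzero entries, where $m_0=m$ and $m_k=m-1$ for
$k\ge1$. As $r_k^{(i_k)}$ is an entry of largest modulus, \eqref{ray} and
\eqref{delete} give
\begin{equation}\label{chain}
\lambda\|e_k\|_2^2\le\|r_k\|_2^2\le m_k\|A^{(i_k)}\|_2^2\,|c_1|^2
=m_k\|A^{(i_k)}\|_2^2\bigl(\|e_k\|_2^2-\|e_{k+1}\|_2^2\bigr).
\end{equation}
Since $\|A^{(i_k)}\|_2^2\le|\mathcal R_k|\,w_k$, this proves \eqref{first} and
\eqref{later}.

Each factor in \eqref{later} is at most $q=1-\lambda/(\alpha\beta(m-1))<1$, so
iteration gives \eqref{global} and linear convergence, provided that $q\ge0$.
If $e_1\ne0$, this holds because $\|e_2\|_2^2\le q\|e_1\|_2^2$. If $e_1=0$, it
holds because $\beta\ge w_1=\operatorname{tr}(A^*A)\ge\lambda$.
\end{proof}

\begin{remark}
Formula \eqref{delete} is Kaczmarz's orthogonal projection written in
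coordinates. Taking the coordinates in $\mathcal H$, with the working row as the
first axis, lets it replace all three verifications recalled in
Section~\ref{sec2}. No square is expanded, no mean over $\mathcal R_k$ is taken,
and the same line treats $k=0$ and $k\ge1$.
\end{remark}

\begin{remark}
The proof uses only that $i_k\in\mathcal R_k$, so Theorem~\ref{thm} holds
however ties are broken. In particular, it holds for every run of the randomized
variant suggested in \cite[Section~3]{LZ}. Moreover, \eqref{chain} gives the
factor
\[
1-\frac{\lambda}{m_k\|A^{(i_k)}\|_2^2},
\]
which is the one in \eqref{hm} with $\gamma_k$ replaced by its bound $m_k$. When
$r_k\ne0$, the GK method selects a shortest row indexed by $\mathcal R_k$, so
$|\mathcal R_k|\,w_k\ge|\mathcal R_k|^2\|A^{(i_k)}\|_2^2$. The decrease
guaranteed by \eqref{chain} is then at least $|\mathcal R_k|^2$ times the one
stated in Theorem~\ref{thm}.
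\end{remark}

\section{Sharpness results}\label{sec4}
The two examples in this section are not needed for the proof. They show that
the short argument loses nothing in the worst case. In both, $b=0$,
$x_\star=0$, and $A$ has full column rank.

\begin{example}
Let $A=I_m$ and $x_0=(1,s,\ldots,s)^T$ with $0<s<1$. Then $\mathcal R_0=\{1\}$
and the factor in \eqref{first} is $1-1/m$. The true ratio is
\[
\frac{\|x_1\|_2^2}{\|x_0\|_2^2}=1-\frac1{1+(m-1)s^2},
\]
which tends to $1-1/m$ as $s\to1$.
\end{example}

\begin{example}
Let $m\ge3$, $c=\sqrt{2m-3}$, and $0<t<2$. Define $A\in\mathbb R^{m\times2}$ by
\[
A^{(1)}=(c,1),\qquad A^{(2)}=(c,-1),\qquad A^{(3)}=\cdots=A^{(m)}=(0,t).
\]
Then $A^*A=\operatorname{diag}\bigl(4m-6,\ 2+(m-2)t^2\bigr)$, so
$\lambda=2+(m-2)t^2$. For $v_1=(-1,c)^T$ and $v_2=(1,c)^T$ we have
\[
Av_1=(0,-2c,tc,\ldots,tc)^T,\qquad Av_2=(2c,0,tc,\ldots,tc)^T.
\]
Since $t<2$, the method selects row $2$ at $v_1$ and row $1$ at $v_2$, without
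ties. The update sends $v_1$ to $\tau v_2$ and $v_2$ to $\tau v_1$, where
\[
\tau=\frac{c^2-1}{c^2+1}=\frac{m-2}{m-1}>0,
\]
and it commutes with multiplication by positive scalars. Starting from
$x_0=v_1$, we therefore have $\|x_{k+1}\|_2^2=\tau^2\|x_k\|_2^2$,
$|\mathcal R_k|=\alpha=1$, and $w_k=\beta=2(m-1)$ for every $k$. The factor in
\eqref{later} and the repeated factor in \eqref{global} both equal
\[
1-\frac{2+(m-2)t^2}{2(m-1)^2}=\tau^2+\frac{(m-2)(4-t^2)}{2(m-1)^2},
\]
which tends to the true ratio $\tau^2$ as $t\to2$.
\end{example}

Hence, for each $m\ge3$ and each $C>1$, neither \eqref{first} nor \eqref{later}
remains valid for all systems with $m$ rows when $\lambda$ is replaced by
$C\lambda$. For \eqref{later}, the failure occurs at every step $k\ge1$ of a
single run.

\end{document}
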